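# The Price of Marginal Convexity in Hyperplane Clustering

Claude

*Autonomous unpublished manuscript*

Hyperplane Arrangement Descent (HARD) learns $K$ hyperplanes at once by minimizing a sum of products of point-to-hyperplane distances. This objective is convex in each normal vector separately, which is what makes block coordinate descent attractive. We ask what this property costs in samples, and show that the cost is exponential in $K$. For random hyperplanes in dimension at least $2K$ and a fixed fraction of uniform outliers, every marginally convex loss needs $e^{\Omega(K)}$ points before the true arrangement is even a critical point. For nearly orthogonal hyperplanes in high dimension, the threshold is $(\pi e^{-\gamma})^{K/2+o(K)}\approx1.328^K$, where $\gamma$ is Euler's constant, and the HARD objective attains it. We also find the full phase diagram in the numbers of inliers and outliers, throughout which the HARD objective is the best marginally convex loss. With subexponentially many samples, one HARD update started at the ground truth returns a vector asymptotically orthogonal to the true normal.

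## 1. Introduction

How many points are needed to recover hyperplanes $\mathcal H_1,\dots,\mathcal H_K\subset\mathbb R^D$ from unlabeled data that contain outliers? For one hyperplane, *Dual Principal Component Pursuit* (DPCP) [1] needs few: with $N$ inliers it withstands on the order of $N^2$ uniform outliers, up to factors polynomial in $D$ [2]. For several hyperplanes, Ding, Peng and Vidal [3] proposed the program

$$\min_{b_1,\dots,b_K\in\mathbb S^{D-1}}\ \sum_j\prod_{k=1}^K|\tilde x_j^\top b_k|,\tag{GPCA-$\ell_1$}$$

where the $\tilde x_j$ are the data points. Their algorithm HARD-$\ell_1$ minimizes over one $b_k$ at a time. They observe that the objective is *marginally convex*, and suggest this as one reason why it outperforms the sum of distances to the nearest hyperplane. They also report that accuracy falls as $K$ grows.

These two observations lead to our question: *does marginal convexity itself have a statistical cost, and if so, which marginally convex loss pays the least?*

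Table 1: Prior guarantees and the results of this paper.

| loss | guarantee | sample size at a fixed outlier fraction |
|---|---|---|
| DPCP, $K=1$ [2] | sufficient | polynomial in $D$ |
| nearest distance [4] | sufficient, small outlier fraction | not explicit |
| (GPCA-$\ell_1$) [3] | sufficient, deterministic | not analyzed |
| **any marginally convex loss** (§4.2) | necessary | $e^{\Omega(K)}$ |
| **(GPCA-$\ell_1$)** (§4.3) | sharp, nearly orthogonal normals | $(\pi e^{-\gamma})^{K/2+o(K)}$ |

**Our Contributions.** We answer the question in the random model used for the synthetic experiments of [3].

- *Lower bound*: Every marginally convex loss needs either many more inliers per hyperplane than there are outliers in total, or exponentially many samples (Theorem 4.1).
- *Sharp threshold*: For nearly orthogonal normals we determine the exact exponential rate at which inliers are needed, given the number of outliers. The program (GPCA-$\ell_1$) achieves this rate (Theorem 4.2).
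- *Algorithms*: With subexponentially many samples, a HARD-$\ell_1$ update discards the true normal (Theorem 5.1). The nearest-distance loss is locally exact with $O(KD\log K)$ samples for orthogonal normals (Proposition 5.2), so the two losses are exponentially separated.

## 2. Prior Art

**GPCA and HARD.** Representing an arrangement by a product of linear forms is the idea of *Generalized Principal Component Analysis* [5]. The closest result to ours is [3, Theorem 4.3], a deterministic condition under which the truth is a coordinate-wise minimizer of (GPCA-$\ell_1$). It gives neither a sample size nor a converse.

**DPCP and $\ell_p$ recovery.** The quadratic outlier tolerance of DPCP is due to [2], and its extensions to several hyperplanes target a dominant one [6, 7]. Lerman and Zhang [4] prove that the nearest-subspace $\ell_p$ loss, $p\le1$, recovers all subspaces when outliers are sufficiently rare and the sample is large. They also show that it generically fails for $p>1$. That failure persists with infinite data, whereas ours is a finite-sample effect. Our positive results use the inlier–outlier decomposition and the symmetrization estimates of [2, 8].

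**Sums of random products.** A sum of products of $K$ independent factors is a *random energy model* [9]. Such sums have two critical exponential sample sizes, one for the law of large numbers and one for the central limit theorem [10]. The first is given by a relative entropy, as in importance sampling [11]. Our constants $I(1)$ and $I(2)$ below are these two critical points. The new step is to show that marginal convexity alone forces tails at least as heavy as those of the product, without any product structure or independence.

## 3. Overview: Formulation and Intuition

### 3.1. Problem Setup and Formulation

**Problem Setup.** Let $D\ge2K$, and let $b_1^*,\dots,b_K^*$ be linearly independent unit normals to $\mathcal H_1,\dots,\mathcal H_K$. We draw $n\ge D-1$ inliers uniformly from each $\mathcal H_k\cap\mathbb S^{D-1}$, so that $N=Kn$. We draw $M\ge1$ outliers uniformly from $\mathbb S^{D-1}$. All points are independent.

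**Definition 3.1.** A *marginally convex loss* is a function $\ell:[0,\infty)^K\to[0,\infty)$ that is convex in each variable separately and vanishes exactly when some variable is zero. Its objective is

$$F_\ell(b_1,\dots,b_K)=\sum_{j=1}^{N+M}\ell\big(|\tilde x_j^\top b_1|,\dots,|\tilde x_j^\top b_K|\big).$$

Examples include $\prod_k r_k^p$ for $p\ge1$, products of Huber functions shifted to vanish at zero, and sums and maxima of these. The loss may depend on $K,D,n,M$ and the true normals, but not on the sample.

**Definition 3.2.** The truth is *stationary* for $\ell$ if, for every $k$ and every unit $v\in\mathcal H_k$, the function

$$\theta\mapsto F_\ell(b_1^*,\dots,b_k^*\cos\theta+v\sin\theta,\dots,b_K^*)$$

has nonnegative right derivative at $0$.

If the truth is not stationary, it is not a global, local or coordinate-wise minimizer.

### 3.2. Why Convexity Is Expensive

With all normals but one fixed at the truth, (GPCA-$\ell_1$) becomes the weighted DPCP problem

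$$\min_{b\in\mathbb S^{D-1}}\ \sum_j\Big(\prod_{i\ne k}|\tilde x_j^\top b_i^*|\Big)\,|\tilde x_j^\top b|.\tag{1}$$

DPCP is robust because the pulls of random outliers cancel, while the pulls of inliers add up. This requires many points of comparable weight.

A convex function that vanishes at zero grows at least linearly. So, for any marginally convex loss, multiplying the other $K-1$ residuals by $\lambda>1$ multiplies a point's weight by at least $\lambda^{K-1}$. The weights are therefore very uneven, and a few points carry most of the total until the sample is exponentially large. Appendix A turns this intuition into proofs.

## 4. Analysis of the Objective

### 4.1. Geometric Quantities

Let $\sigma_k$ be the distance from $b_k^*$ to the span of the other normals. Let $\eta$ be the operator-norm distance from the Gram matrix of the normals to the identity, so that $\sigma_k^2\ge1-\eta$. Our sharp results concern the regime

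$$K\to\infty,\qquad D/K\to\infty,\qquad\eta\to0.\tag{R}$$

Independent uniform normals have $\sigma_k\ge1/2$ and $\eta=O(\sqrt{K/D})$ with probability tending to one [12].

For a standard normal $g$, put

$$\Lambda(s)=\log\mathbb E|g|^s,\qquad I(s)=s\Lambda'(s)-\Lambda(s).$$

Since $I'(s)=s\Lambda''(s)$, the function $I$ increases from $I(0)=0$. The formula $\mathbb E|g|^s=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$ gives

$$I(1)=\tfrac12(\log\pi-\gamma)\approx0.284,\qquad I(2)=2-\gamma-\log2\approx0.730.$$

The phase boundary will be the continuous increasing function

$$A(\beta)=\min_{1\le s\le2}\frac{\beta+\Lambda(s)}s-\Lambda(1)=\begin{cases}\beta,&0\le\beta\le I(1),\\ \Lambda'(s)-\Lambda(1),&\beta=I(s),\ 1\le s\le2,\\ \tfrac12\beta+\tfrac12\log\tfrac\pi2,&\beta\ge I(2).\end{cases}$$

The three cases follow because the expression being minimized has derivative $(I(s)-\beta)/s^2$. In particular, $A(\beta)<\beta$ exactly when $\beta>I(1)$.

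### 4.2. A Lower Bound for Every Marginally Convex Loss

**Theorem 4.1.** *There are absolute constants $c,C,K_0>0$ such that, for $K\ge K_0$, every marginally convex loss and every $k$,*

$$\mathbb P(\text{the truth is stationary})\le C\left(\frac{n}{\sigma_k\sqrt D\,\min\{M,e^{cK}\}}\right)^{1/2}.$$

*Under (R), the bound holds for all large $K$ with any fixed $c\in(0,I(1))$, where $C$ now depends on $c$.*

Thus stationarity requires $n\gtrsim\sigma_k\sqrt D\min\{M,e^{cK}\}$. For comparison, $n\gtrsim\sqrt D\,M$ is what unweighted DPCP would need if all outliers pulled in the same direction. Below exponential sample sizes, the randomness of the outliers is of no help.

### 4.3. The Sharp Threshold

**Theorem 4.2.** *Assume (R), and let $\frac1K\log n\to\alpha$ and $\frac1K\log M\to\beta$, with $\alpha,\beta$ finite.*

1. *If $\alpha<A(\beta)$, then for every sequence of marginally convex losses, the probability that the truth is stationary tends to zero.*
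2. *Suppose that $\alpha>A(\beta)$, that $\log D=o(K)$, and that $\eta K(1+M/n)\to0$. Then, with probability tending to one, $\pm b_k^*$ are the only minimizers of (1) for every $k$, and the truth is a strict local minimizer of (GPCA-$\ell_1$).*

The condition on $\eta$ holds automatically for orthogonal normals. Wherever the side conditions of part 2 hold, no marginally convex loss improves on (GPCA-$\ell_1$) at the exponential scale. Up to factors $e^{o(K)}$, there are three phases.

- (*Linear*) For $n\le1.328^K$, the number of tolerable outliers is $M\approx n$.
- (*Intermediate*) Beyond this point, $M/n$ grows exponentially, at the rate given by $A$.
- (*Quadratic*) Once $M\ge e^{I(2)K}\approx2.07^K$, the law is $M\approx n^2(2/\pi)^K$. This is the quadratic tolerance of [2] with an unavoidable exponential penalty.

A fixed outlier fraction means $M/n\asymp K$ and $\alpha=\beta$. Substituting the estimates for random normals from §4.1 into Theorem 4.1 and Theorem 4.2(2) gives the following.

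**Corollary 4.3.** *Let the normals be independent and uniform, let $K\to\infty$, and let $M/(N+M)\to\rho\in(0,1)$. The following hold with probability tending to one.*

1. *If $N\le e^{cK}$, the truth is not stationary for any given marginally convex loss.*
2. *Suppose that $D/K^5\to\infty$, that $\log D=o(K)$, and that $N^{1/K}\to\nu<\infty$. If $\nu<\sqrt{\pi e^{-\gamma}}$, the same failure occurs. If $\nu>\sqrt{\pi e^{-\gamma}}$, the truth is a coordinate-wise and strict local minimizer of (GPCA-$\ell_1$).*

The threshold does not depend on $\rho$.

## 5. Consequences for the Algorithms

### 5.1. HARD-L1

If the iterates of HARD-$\ell_1$ converge, their limit is a coordinate-wise minimizer, by continuity. So when the truth is not stationary, no initialization makes the iterates converge to it. One might still hope that an update moves the truth only slightly. With subexponentially many samples, it moves it as far as possible.

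**Theorem 5.1.** *Assume (R), $\log M=o(K)$ and $M/n\to\infty$. For any given $k$, the maximum of $|\hat b^\top b_k^*|$ over all minimizers $\hat b$ of (1) tends to zero in probability.*

The condition $M/n\to\infty$ holds at every fixed outlier fraction.

### 5.2. Comparison with KH-DPCP

The KH-DPCP method [6] minimizes $\sum_j\min_k|\tilde x_j^\top b_k|$, which is not marginally convex. A routine estimate shows that this objective has no exponential barrier.

**Proposition 5.2.** *Let the normals be orthonormal and let $L\ge1$. If $n\ge C\big(DL+\sqrt{DLM/K}\big)$, then with probability at least $1-3Ke^{-L}$ the truth is a strict local minimizer of the KH-DPCP objective.*

At a fixed outlier fraction, $N=O(KD\log K)$ therefore suffices. Take $D=K^2$ and $N$ of this order. On the same data set, with probability tending to one, the truth is a strict local minimizer for KH-DPCP, while the first HARD-$\ell_1$ update from the truth rotates a normal by $90^\circ-o(1)$.

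## 6. Conclusion and Limitations

Marginal convexity makes exact outlier-robust recovery exponentially expensive in the number of hyperplanes. For orthogonal arrangements in high dimension, the product of distances pays the smallest possible price.

Our results concern large $K$ and do not contradict the good performance for $K\le5$ reported in [3]. The sharp threshold is for exact recovery, and we prove a large error only for subexponential samples. Above the threshold we establish coordinate-wise and local optimality. We do not know whether global optimality begins at the same exponent, and we do not treat $D<2K$.

## A. Proofs

Relabel so that $k=K$, and put $m=K-1$ and $\sigma=\sigma_K$. Define

$$V=\operatorname{span}(b_1^*,\dots,b_m^*),\qquad U=\operatorname{span}(b_1^*,\dots,b_K^*)^\perp,\qquad d=\dim U\ge D/2.$$

The letters $o,o_j$ denote outliers, and $x,x_j$ denote inliers of $\mathcal H_K$. For a point $z$, let $y(z)=\sqrt D\,(z^\top b_i^*)_{i\le m}$. For a function $H$ on $\mathbb R^m$, we write $H(z)$ for $H(y(z))$ and $\mathbb EH$ for $\mathbb EH(o)$. Constants $c,C$ may change from line to line, and $K$ is large. Symmetrization, contraction and bounded differences are used in their standard forms [14].

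Let $R=\|P_Vo\|^2$. The vector $P_Vo$ has density $\kappa_D(1-\|u\|^2)_+^{(D-m-2)/2}$ on $V$, where

$$\kappa_D=\frac{\Gamma(D/2)}{\pi^{m/2}\,\Gamma((D-m)/2)}$$

increases with $D$ and is at most $(D/2\pi)^{m/2}$. Multiplying $R$ by an independent $\chi_D^2$ variable gives a $\chi^2_m$ variable. By Jensen's inequality, $DR$ therefore satisfies the Chernoff bounds of $\chi_m^2$:

$$\mathbb E\big(\tfrac{DR}m-1-\epsilon\big)_+\le C_\epsilon e^{-c_\epsilon K},\qquad\mathbb P(DR>10m)\le e^{-2m},\qquad\mathbb P(R>\tfrac34)\le e^{-cD}.\tag{2}$$

In the same way, $\mathbb P(\|P_Uo\|<\frac12)\le e^{-cD}$. The Beta integral gives $\mathbb E(1-R)^{-4}\le C$.

**Lemma A.1.** *If $0\le H\le1$, then $\mathbb EH(x)\le C\sigma^{-1}(\mathbb EH+e^{-cD})$.*

*Proof.* Put $Q=\mathrm{Id}_V-(P_Vb_K^*)(P_Vb_K^*)^\top$, so that $Q\preceq\mathrm{Id}$ and $\det Q=\sigma^2$. The density of $P_Vx$ is

$$\sigma^{-1}\kappa_{D-1}(1-u^\top Q^{-1}u)_+^{(D-m-3)/2}.$$

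Hence $\mathbb EH(x)\le\sigma^{-1}\mathbb E[H(1-R)^{-1/2}]$. Split at $R=3/4$, and apply Cauchy–Schwarz and (2) to the part $R>3/4$. □

### A.1. Marginal Convexity Forces Heavy Tails

Call $w:\mathbb R^m\to[0,\infty)$ a *weight* if it is even and convex in each variable and vanishes exactly on the coordinate hyperplanes. Finite separately convex functions are locally Lipschitz [13, Chapter 2]. Convexity between $y_i$ and $0$ gives

$$y_i\,\partial_iw\ge w\quad\text{almost everywhere, for each }i.\tag{3}$$

A weight increases strictly along almost every ray, so the law of $w(o)$ has no atoms. For $t>0$, put

$$h_t=\min(w/t,1),\qquad p(t)=\mathbb P(w(o)\ge t).$$

**Lemma A.2.** *The following bounds hold uniformly over weights $w$ and $t>0$.*

*(a) We have $\mathbb Eh_t\le C(p(t)+e^{-cK})$. Moreover, for $0<\epsilon<1$,*

$$\mathbb E[h_t;\,w<t]\le C\epsilon\,p(t)+C_\epsilon e^{-c_\epsilon K}.$$

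*(b) Under (R), for fixed $s\in[1,2]$ and $a\in(0,I(s))$, and all large $K$,*

$$\mathbb Eh_t^s\le C_{s,a}\big(p(t)+e^{-aK}\big).$$

*Proof.* Let $\Sigma$ be the Gram matrix of $b_1^*,\dots,b_m^*$. Then $y=y(o)$ has density proportional to $(1-R)_+^{(D-m-2)/2}$, with $R=y^\top\Sigma^{-1}y/D$. For a $C^1$ vector field $X$ and a locally Lipschitz $H$, integration by parts gives

$$\mathbb E[X^\top\nabla H]=\mathbb E\Big[H\Big(\frac{D-m-2}{D(1-R)}X^\top\Sigma^{-1}y-\operatorname{div}X\Big)\Big].\tag{4}$$

**Part (a).** Take $H=h_t$ and $X=(1-R)y$. The inner parenthesis in (4) equals $DR-m$. With $\xi=DR/m$, inequality (3) yields

$$\mathbb E[(1-R)h_t;\,w<t]\le\mathbb E[h_t(\xi-1)].\tag{5}$$

Consequently $\mathbb E[h_t(2-R-\xi)]\le p(t)$. Since $R\le\xi/2$, we have

$$2-R-\xi\ge\tfrac18-\tfrac32\big(\xi-\tfrac54\big)_+,$$

and the first claim follows from (2). The second follows from the first and (2), because (5) also gives

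$$\mathbb E[h_t;\,w<t]\le4\epsilon\,\mathbb Eh_t+4\,\mathbb E(\xi-1-\epsilon)_++\mathbb P(R>\tfrac34).$$

**Part (b).** We obtain the vector field by solving a Stein equation. Let $\nu_s$ be the law with density proportional to $|r|^se^{-r^2/2}$. Let $J(r)$ be $\log|r|$ clipped to $[-L,L]$ and then centered under $\nu_s$. As $L\to\infty$,

$$\mathbb Ee^{sJ(g)}\to e^{\Lambda(s)-s\Lambda'(s)}=e^{-I(s)}.$$

Fix $L$ and $\delta>0$ such that $e^{2s\delta}\,\mathbb Ee^{sJ(g)}\le e^{-a-\delta}$. Define an odd function $\phi$ by

$$\phi(r)=r^{-s}e^{r^2/2}\int_r^\infty J(u)\,u^se^{-u^2/2}\,du,\qquad r>0,$$

and put $\psi(r)=\phi(r)/r$. Since $J$ is centered and nondecreasing in $|r|$, we have $\psi\ge0$. Since $J$ is constant near $0$ and near infinity, $\psi$ is smooth near $0$ and $\phi(r)=O(1/r)$ at infinity. Thus $\phi$ is $C^1$, both $\phi$ and $\psi$ are bounded, and

$$r\phi-\phi'=s\psi+J.$$

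Apply (4) with $H=h_t^s$ and $X_i=\phi(y_i)$. Write $\Psi=\sum_i\psi(y_i)\le Cm$. The inner parenthesis equals $s\Psi+W$, where

$$W=\sum_iJ(y_i)+\mathcal E,\qquad\mathcal E=X^\top\Big(\frac{D-m-2}{D(1-R)}\Sigma^{-1}-\mathrm{Id}\Big)y.$$

By (3), the left side of (4) is at least $s\,\mathbb E[\Psi H;\,w<t]$. Hence $-\mathbb E[HW]\le Cm\,p(t)$, and so

$$\delta m\,\mathbb EH\le Cm\,p(t)+\mathbb E(W+\delta m)_+.\tag{6}$$

On $\mathcal G=\{DR\le10m\}$, condition (R) gives $|\mathcal E|=o(m)$. It also shows that the density of $y$ on $\mathcal G$ is at most $e^{o(m)}$ times the standard Gaussian density. A Chernoff bound with parameter $s$ gives

$$\mathbb E[(W+\delta m)_+;\mathcal G]\le Cm\,\mathbb P\Big(\mathcal G,\ \sum_iJ(y_i)\ge-2\delta m\Big)\le Cm\,e^{-(a+\delta)m+o(m)}.$$

Everywhere, $|W|\le Cm+C\sqrt m\,\|y\|/(1-R)$, so $\mathbb EW^2\le Cm^2$. By Cauchy–Schwarz and (2), the complement of $\mathcal G$ contributes at most $Cme^{-m}$. Since $a<I(2)<1$, substituting into (6) finishes the proof. □

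Iterating this lemma gives a reverse Hölder inequality.

**Lemma A.3.** *Under (R), if $\beta>0$ and $\mathbb Eh_t^2\le e^{-\beta K}$, then $\mathbb Eh_t\le e^{-A(\beta)K+o(K)}$.*

*Proof.* Note that $p(t)\le e^{-\beta K}$. For $\beta\le I(1)$, apply Lemma A.2(b) with $s=1$.

Next let $\beta=I(s)$ with $1<s\le2$. Fix an integer $L$ and put $\Delta=(I(s)-I(1))/L$. Define $s_l$ by $I(s_l)=I(1)+l\Delta$. Set $t_L=t$ and $t_{l-1}=t_le^{-K\Delta/s_l}$. Markov's inequality gives $p(t_{l-1})\le e^{K\Delta}\,\mathbb Eh_{t_l}^{s_l}$. By Lemma A.2(b) and downward induction,

$$p(t_l)\le e^{-KI(s_l)+o(K)},\qquad0\le l\le L.$$

Use the lemma once more at $t_0$ with $s=1$, and note that $t_l\le t_0e^{Kl\Delta}$. This yields

$$\mathbb E\min(w,t)\le\mathbb E\min(w,t_0)+\sum_{l=1}^Lt_l\,p(t_{l-1})\le t_0\,e^{-K(I(1)-\Delta)+o(K)}.$$

Finally, $t_0/t=\exp(-K\sum_{l=1}^L\Delta/s_l)$. As $L\to\infty$, the sum tends to

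$$\int_1^s\frac{I'(u)}u\,du=\Lambda'(s)-\Lambda'(1).$$

Adding $I(1)$ gives $\Lambda'(s)-\Lambda(1)=A(\beta)$.

For $\beta>I(2)$, put $t'=te^{-K(\beta-I(2))/2}$. Then $\mathbb Eh_{t'}^2\le e^{-KI(2)}$, so the preceding case applies at $t'$. Pointwise,

$$h_t\le(t'/t)\,h_{t'}+(t/t')\,h_t^2.$$

The first term has expectation at most $e^{-A(\beta)K+o(K)}$. The second has expectation at most $e^{-K(\beta+I(2))/2}\le e^{-A(\beta)K}$, because $A(I(2))\le I(2)$. □

### A.2. Failure of Stationarity

**Lemma A.4.** *There is an absolute constant $c_0>0$ such that, for every marginally convex loss, some weight $w$ satisfies, for all $t>0$,*

$$\mathbb P(\text{stationary})\le Ce^{-cM(\mathbb Eh_t^2-e^{-c_0D})}+\frac{Cn}{\sigma\sqrt D}\big(\mathbb Eh_t+e^{-c_0D}\big)+Ce^{-c_0D}.$$

*Proof.* **The first-order condition.** Let $w_0(y)$ be the right derivative of $\ell$ in its last variable at $(|y_1|/\sqrt D,\dots,|y_m|/\sqrt D,0)$. As a limit of the quotients $\ell(\cdot,r)/r$, it is separately convex and vanishes on the coordinate hyperplanes.

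The residual vector of an outlier has a density. So, almost surely, $\ell$ is differentiable in its last variable at the residuals of each $o_j$. Call this derivative $c_j$. Convexity gives $c_j>0$ and $c_j\ge w_0(o_j)$.

Set $w=w_0+\epsilon\prod_i|y_i|$, which is a weight. Choose $\epsilon>0$ so small that, with probability at least $1-e^{-D}$, we have $c_j\ge w(o_j)/2$ for every $j$. We work on this event.

Inliers of the other hyperplanes contribute zero for every value of $b_K$. Applying Definition 3.2 to $\pm v\in U$ shows that stationarity implies

$$|f^\top v|\le\sum_{j=1}^nw(x_j)|x_j^\top v|\quad\text{for all }v\in U,\qquad f=\sum_{j=1}^Mc_j\operatorname{sign}(o_j^\top b_K^*)P_Uo_j.\tag{7}$$

Condition on the projections of all points onto $U^\perp$. This fixes the weights, the signs and the $c_j$. The directions of the projections onto $U$ remain independent and uniform.

**Removing heavy inliers.** Call $x_j$ heavy if $w(x_j)\ge t$, and light otherwise. By Markov's inequality, there are at most $d/2$ heavy inliers except with probability $2n\,\mathbb Eh_t(x)/d$. Assume this, and condition on the heavy inliers as well. Let $U'\subset U$ be the subspace orthogonal to them, so that $\dim U'\ge d/2$.

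**The pull of the outliers.** Let $Z$ be $\sqrt d$ times a coordinate of a uniform unit vector in $U$, and put $\chi(\lambda)=\mathbb E\cos\lambda Z$. The variable $Z$ has variance one and density at most one. For $\lambda>0$, the set of $z\in[-2,2]$ with $\operatorname{dist}(\lambda z,\pi\mathbb Z)\le\epsilon'\min(\lambda,1)$ has length $O(\epsilon')$. Taking $\epsilon'$ to be a small absolute constant gives

$$|\chi(\lambda)|\le e^{-c\min(\lambda^2,1)}.$$

For a standard Gaussian vector $\zeta$ in $U'$, we have, conditionally,

$$\mathbb P(\|P_{U'}f\|\le t)\le\sqrt e\ \mathbb Ee^{-\|P_{U'}f\|^2/2t^2}=\sqrt e\ \mathbb E_\zeta\prod_j\chi\Big(\frac{c_j\|P_Uo_j\|\,\|\zeta\|}{t\sqrt d}\Big).$$

Since $\|\zeta\|^2\ge d/4$ except with probability $e^{-cd}$, this is at most

$$C\exp\Big(-c\sum_jh_t(o_j)^2\,\mathbf 1\{\|P_Uo_j\|\ge\tfrac12\}\Big)+Ce^{-cd}.$$

Averaging over the independent outliers gives the first and last terms in the statement.

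**The pull of the light inliers.** If $\|P_{U'}f\|>t$, put $v=P_{U'}f/\|P_{U'}f\|$. The left side of (7) then exceeds $t$, and heavy inliers contribute nothing to the right side. The vector $v$ is independent of the directions of the light inliers, so each has conditional mean $\mathbb E|x_j^\top v|\le d^{-1/2}$. The right side of (7) therefore exceeds $t$ with probability at most $n\,\mathbb Eh_t(x)/\sqrt d$. Lemma A.1 completes the proof. □

**Proof of Theorem 4.1.** Take $c$ smaller than both $c_0$ and the exponent in Lemma A.2(a). Put

$$M'=\min\{M,e^{cK}\},\qquad\tau=\frac n{\sigma\sqrt D\,M'}.$$

We may assume $\tau<1$. Since $n\ge\sqrt D$, we have $\tau\ge1/M'$. We can thus choose $t$ with

$$p(t)=\frac1{M'\sqrt\tau}\in[e^{-cK},1).$$

Then $\mathbb Eh_t^2\ge p(t)\ge2e^{-c_0D}$, while Lemma A.2(a) gives $\mathbb Eh_t\le Cp(t)$. Lemma A.4 bounds the probability of stationarity by

$$Ce^{-c'/\sqrt\tau}+C\sqrt\tau+Ce^{-c_0D}\le C\sqrt\tau.$$

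Under (R), use Lemma A.2(b) with $s=1$ instead. Here $e^{-c_0D}$ is smaller than every exponential in $K$, so any $c<I(1)$ is allowed. □

**Proof of Theorem 4.2(1).** Choose $\beta'\in(0,\beta)$ with $A(\beta')>\alpha$. By continuity in $t$, choose $t$ with $\mathbb Eh_t^2=e^{-\beta'K}$. Then $M\,\mathbb Eh_t^2\to\infty$, and Lemma A.3 gives $n\,\mathbb Eh_t\to0$. All three terms in Lemma A.4 tend to zero. □

### A.3. Success of the Product Loss

**Proof of Theorem 4.2(2).** Let $q=\prod_{i\le m}|y_i|$. Up to scaling, the objective of (1) is

$$\sum_jq(x_j)|x_j^\top b|+\hat G(b),\qquad\hat G(b)=\sum_jq(o_j)|o_j^\top b|.$$

Up to sign, a unit vector has the form $b=b_K^*\cos\theta+v\sin\theta$, with $v\in\mathcal H_K$ a unit vector and $0\le\theta\le\pi/2$. Then $\|b-b_K^*\|\le\sqrt2\sin\theta$.

We show that, except with exponentially small probability, the objective at every such $b$ exceeds its value at $b_K^*$ by a positive multiple of $\sin\theta$. A union bound over $k$ then proves the first claim. The directional derivative of the full objective is the sum of the block derivatives, so it is positive in every nonzero tangent direction. As the objective is Lipschitz, the truth is then a strict local minimizer.

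**Comparison with orthogonal normals.** Let $B=[b_1^*,\dots,b_K^*]$ and $S=(BB^\top+P_U)^{1/2}$. Then $\|S^2-\mathrm{Id}\|\le\eta$, and $b_i^*=Se_i$ in a suitable orthonormal basis. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^D$. Suppose that $f\ge0$ is positively homogeneous of degree at most $2K$ and depends on at most $K+1$ linear forms. Then

$$\mathbb Ef(S\mathbf g)=(1+O(\eta K))\,\mathbb Ef(\mathbf g).\tag{8}$$

Indeed, after projecting onto the span of these forms, the density of $S\mathbf g$ is at most $(\frac{1+\eta}{1-\eta})^{(K+1)/2}$ times that of $\sqrt{1+\eta}\,\mathbf g$. The lower bound is analogous. The same argument compares $S\mathbf g'$, where $\mathbf g'$ is standard Gaussian on $\mathcal H_K$, with a standard Gaussian on $S\mathcal H_K=e_K^\perp$.

For homogeneous $f$ of degree $r\le2K$, the spherical mean is the Gaussian mean divided by $\mathbb E\|\mathbf g\|^r=D^{r/2}e^{o(K)}$. Hence, for fixed $s\in(0,2]$,

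$$\mathbb Eq(o)^s=e^{K\Lambda(s)+o(K)},\qquad\mathbb Eq(x)^s=e^{K\Lambda(s)+o(K)}.\tag{9}$$

For $s\in(0,1]$, put

$$Z_s=\frac{D^{sm/2}e^{m\Lambda(s)}}{\mathbb E\|\mathbf g\|^{sm+1}}=e^{K\Lambda(s)+o(K)},$$

where we used $\log D=o(K)$. Let $Y\in\mathbb R^D$ have independent coordinates, the first $m$ with law $\nu_s$ and the rest standard normal. Each $Y_i$ is symmetric, has variance at most $2$, and stochastically dominates $|g|$ in absolute value. The contraction principle and Cauchy–Schwarz give

$$\sqrt{2/\pi}\,\|u\|\le\mathbb E|Y^\top u|\le\sqrt2\,\|u\|.\tag{10}$$

**The inlier term.** For a unit $v\in\mathcal H_K$, we have $\mathbf g'^\top v=(S\mathbf g')^\top u$ for some $u\in e_K^\perp$. Comparing variances gives $\|u\|^2\ge1/(1+\eta)$. The moments of $\|\mathbf g'\|$ are at most those of $\|\mathbf g\|$, so (8) and (10) give

$$\mathbb E[q(x)^s|x^\top v|]\ge Z_s/2.$$

By symmetrization and contraction, for $1<r\le2$,

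$$\mathbb E\sup_v\Big|\sum_jq(x_j)^s|x_j^\top v|-n\,\mathbb E[q(x)^s|x^\top v|]\Big|\le4\,\mathbb E\Big(\sum_jq(x_j)^{2s}\Big)^{1/2}\le4\big(n\,\mathbb Eq(x)^{sr}\big)^{1/r}.$$

By (9), the last expression has exponential rate $(\alpha+\Lambda(sr))/r$. Its derivative at $r=1$ is $I(s)-\alpha$. So, if $I(s)<\alpha$, then except with exponentially small probability,

$$\inf_v\sum_jq(x_j)^s|x_j^\top v|\ge nZ_s/4.\tag{11}$$

**Case $\alpha>I(1)$.** By (11) with $s=1$, the inlier term is at least $\frac14nZ_1\sin\theta$. It remains to prove

$$\hat G(b)-\hat G(b_K^*)\ge-o(nZ_1)\,\|b-b_K^*\|.\tag{12}$$

First consider $G(b)=\mathbb E[q(o)|o^\top b|]$. Write $b=Su$, and let $f_u(z)=|z^\top u|\prod_{i\le m}|z_i|$. Apply (8) to the positive and negative parts of $f_u-f_{e_K}$, both of which are bounded by $f_{u-e_K}$. With (10), this gives

$$\frac{G(b)-G(b_K^*)}{Z_1}\ge\sqrt{2/\pi}\,(\|u\|-1)-C\eta K\|u-e_K\|.$$

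Since $\|Su\|=\|Se_K\|=1$, we have

$$\|u\|^2-1=(u-e_K)^\top(\mathrm{Id}-S^2)(u+e_K),$$

and hence $\big|\|u\|-1\big|\le\eta\|u-e_K\|$. Thus

$$M\big(G(b)-G(b_K^*)\big)\ge-C\eta KMZ_1\|b-b_K^*\|,$$

where $\eta KM=o(n)$ by assumption.

Next, integration along segments bounds the Lipschitz constant of $\hat G-MG$ by

$$\Omega=\sum_{i=1}^D\sup_{b\in\mathbb R^D}\Big|\sum_jq(o_j)\,o_{ji}\operatorname{sign}(o_j^\top b)-M\,\mathbb E\big[q(o)\,o^\top e_i\operatorname{sign}(o^\top b)\big]\Big|,$$

with $o_{ji}=o_j^\top e_i$ and $\operatorname{sign}0=1$. By Sauer's lemma there are at most $(M+1)^D$ sign patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums give, for $1\le s\le2$,

$$\mathbb E\Omega\le CD\sqrt{D\log(M+1)}\ \mathbb E\Big(\sum_jq(o_j)^2\Big)^{1/2}\le e^{o(K)}\big(M\,\mathbb Eq(o)^s\big)^{1/s}.$$

Optimizing over $s$ gives $\mathbb E\Omega\le Z_1e^{KA(\beta)+o(K)}$. Since $\alpha>A(\beta)$, Markov's inequality proves (12) except with exponentially small probability.

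**Case $\alpha\le I(1)$.** Here $\alpha>A(\beta)$ forces $\beta<\alpha$. Choose $s\in(0,1)$ with $\beta<I(s)<\alpha$, and then choose $z',z$ with

$$\frac{\beta+\Lambda(s)}s<z'<z<\Lambda'(s).$$

We have $(\sum_jq(o_j))^s\le\sum_jq(o_j)^s$. By (9) and Markov's inequality, $\sum_jq(o_j)\le e^{Kz'}$ except with exponentially small probability. This bounds the Lipschitz constant of $\hat G$.

Since $z<\Lambda'(s)$, some $s'\in(0,s)$ satisfies $(s-s')z+\Lambda(s')<\Lambda(s)$. With $T=e^{Kz}$,

$$q^s\le T^{s-s'}q^{s'}+T^{s-1}q.$$

By (9) and Markov's inequality, $T^{s-s'}\sum_jq(x_j)^{s'}\le nZ_s/8$ except with exponentially small probability. Then (11) gives

$$\inf_v\sum_jq(x_j)|x_j^\top v|\ge T^{1-s}nZ_s/8\ge e^{Kz},$$

where the last step uses $\alpha+\Lambda(s)-sz>\alpha-I(s)>0$. As $z>z'$, the inlier term dominates. □

### A.4. Analysis of the Algorithms

**Proof of Theorem 5.1.** Take $w=q$ and fix $\delta\in(0,1/4)$. Choose $t$ with $p(t)=(1-2\delta)D/M$. This is possible because $M/D\to\infty$, and it gives $p(t)=e^{-o(K)}$. Call a point heavy if its weight is at least $t$.

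**Every minimizer nearly annihilates the heavy outliers.** Lemmas A.1 and A.2(a) give

$$n\,\mathbb Eh_t(x)=o(D),\qquad M\,\mathbb E[h_t;\,w<t]=o(D).$$

With probability tending to one, there are at least $L=\lceil(1-3\delta)D\rceil$ heavy outliers and fewer than $d$ heavy points in all. On this event, choose a unit $v\in U$ orthogonal to all heavy points, as a function of those points alone.

As in Lemma A.4, each light point $z$ has conditional mean $\mathbb E|z^\top v|\le d^{-1/2}$. The scaled objective at $v$ is therefore $o_{\mathbb P}(t\sqrt D)$. Label the first $L$ heavy outliers $o_1,\dots,o_L$. Every minimizer then satisfies

$$\sum_{j\le L}|o_j^\top\hat b|=o_{\mathbb P}(\sqrt D).\tag{13}$$

**The heavy outliers nearly span the true normal.** Condition on the projections of the outliers onto $V$, which determine the heavy ones. By (2), with probability tending to one, $\|P_Vo_j\|^2\le10m/D$ for all $j$.

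On an enlarged probability space, write $P_{V^\perp}o_j=\tau_j\mathbf g_j$. Here the $\mathbf g_j$ are independent $N(0,\mathrm{Id}/(D-m))$ vectors in $V^\perp$, and $\tau_j=\|P_{V^\perp}o_j\|/\|\mathbf g_j\|$. With probability tending to one, $\tau_j\ge1/2$ for all $j\le L$. Put

$$\mathbf G=[\mathbf g_1,\dots,\mathbf g_L],\qquad e=P_{V^\perp}b_K^*/\sigma,\qquad\lambda=\mathbf G^+e.$$

Since $\sigma\to1$, we have $\|e-b_K^*\|\to0$. The Gaussian singular value bounds [12] give $\|\mathbf G\|\le3$ and $\|\lambda\|\le C_\delta$ with probability tending to one. The vector $\mathbf G\lambda$ is the projection of $e$ onto a uniform $L$-dimensional subspace of $V^\perp$, so $\|e-\mathbf G\lambda\|^2\to3\delta$ in probability.

Obtain $\lambda'$ from $\lambda$ by setting to zero the entries larger in magnitude than $T\|\lambda\|/\sqrt L$. The direction of $\lambda$ is uniform, so a fourth-moment bound gives

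$$\mathbb E\big[\|\lambda-\lambda'\|^2/\|\lambda\|^2\big]\le3/T^2.$$

For large $T=T(\delta)$, we thus have $\|\lambda-\lambda'\|\le\delta$ with probability at least $1-\delta-o(1)$.

Let $z=\sum_{j\le L}\lambda_j'o_j/\tau_j$, so that $P_{V^\perp}z=\mathbf G\lambda'$. Changing the sign of $\mathbf g_j$ changes the sign of $\lambda'_j$, and leaves the other coefficients and all the $P_Vo_i$ unchanged. Averaging over these signs, the mean of $\|P_Vz\|^2$ is at most $40C_\delta^2m/D\to0$.

With probability at least $1-\delta-o(1)$, it follows that

$$|\hat b^\top b_K^*|\le\frac{2TC_\delta}{\sqrt L}\sum_{j\le L}|o_j^\top\hat b|+\|z-b_K^*\|\le\sqrt{3\delta}+3\delta+o(1),$$

by (13). Let $\delta\to0$. □

**Proof of Proposition 5.2.** Almost surely, every point has a unique nearest hyperplane, so the objective separates into blocks near the truth. Let $O_k$ index the outliers nearest to $\mathcal H_k$, and let $x_j^k$ be its inliers. The derivative of block $k$ along a unit $v\in\mathcal H_k$ is

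$$\sum_j|x_j^{k\top}v|+f_k^\top v,\qquad f_k=\sum_{j\in O_k}\operatorname{sign}(o_j^\top b_k^*)P_{\mathcal H_k}o_j.$$

Each of the following bounds fails with probability at most $e^{-L}$:

$$\inf_v\sum_j|x_j^{k\top}v|\ge n\sqrt{\frac2{\pi D}}-5\sqrt{nL},\qquad|O_k|\le\frac{2M}K+L,\qquad\|f_k\|\le3\sqrt{L|O_k|}.$$

The first follows from symmetrization, contraction and bounded differences. The second is a Chernoff bound for a $\mathrm{Binomial}(M,1/K)$ variable. For the third, reflection in $\mathcal H_k$ preserves all $K$ distances. The signs in $f_k$ are therefore independent and uniform given the projections onto $\mathcal H_k$, and bounded differences applies.

Under the stated condition on $n$, these bounds make every block derivative positive, uniformly in $v$. A union bound over $k$ completes the proof. □
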